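\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The smallest nonzero singular value of sparse random combinatorial matrices below the invertibility threshold}
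\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ matrix $M_n$ with independent rows, each having $d$ nonzero entries in uniformly random positions. These entries are either independent random signs or all equal to one. Suppose that $\min\{d,\log n-d\}/\log\log n\to\infty$, so that $M_n$ is singular with high probability. We prove that its smallest nonzero singular value satisfies
\[
s_+(M_n)=\Big(\frac12+o(1)\Big)\sqrt d\,e^{-d}
\]
with high probability. We also find the limiting density of the singular values on this scale, and extend both results to nearly square matrices. In particular, for $d=\lfloor\gamma\log n\rfloor$ with fixed $\gamma\in(0,1)$, the condition number on the orthogonal complement of the kernel is $n^{\gamma+o(1)}$. The formula fails when $d\to\infty$ and $d\le(1-\eta)\log\log n$ for a fixed $\eta>0$.
\end{abstract}

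\section{Introduction}

For a nonzero real $m\times n$ matrix $A$ with $m\ge n$ and singular values $s_1(A)\ge\dots\ge s_n(A)$, write
\[
s_+(A):=\min\{\|Av\|_2:\ \|v\|_2=1,\ v\perp\ker A\}
\]
for the smallest nonzero singular value. It equals $s_n(A)$ when $A$ is injective, and $1/s_+(A)$ is always the norm of the pseudoinverse. The ratio $\kappa_+(A)=s_1(A)/s_+(A)$ is the condition number that governs iterative methods for least squares problems.

For square matrices with i.i.d.\ standardized subgaussian entries, $s_n$ has order $n^{-1/2}$, by work of Edelman \cite{E} in the Gaussian case and of Rudelson and Vershynin \cite{RV1,RV2} in general. For tall matrices of fixed aspect ratio, Bai and Yin \cite{BY} proved that $s_n\sim\sqrt m-\sqrt n$. Sparse analogues are known when the mean number of nonzero entries in a row is at least logarithmic \cite{BR,DZ}, and for tall matrices in which this number is prescribed in every row and every column \cite{BDH,GMM}.

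This paper concerns random combinatorial matrices. Their rows are independent, and the support of each row is a uniformly random $d$-subset of $\{1,\dots,n\}$. In the \emph{signed model} the nonzero entries are independent uniform signs, and in the \emph{unsigned model} they equal $1$. For $d=pn$ with fixed $p\in(0,1/2]$, the order of $s_n$ is known for square matrices. In the unsigned model, the lower bound is due to Tran \cite{T} and the upper bound to Li, Litvak and T.~Yu \cite{LLY1}. In the signed model, they are due to K.~Yu \cite{Y} and to Shi, Song, K.~Yu and T.~Yu \cite{SSYY}. Both \cite{LLY1} and \cite{SSYY} propose $\sqrt d/n$ as the natural scale. In the sparse unsigned model, Ferber, Kwan and Sauermann \cite{FKS} located the invertibility threshold at $d\sim\log n$, and \cite{LLY2} gives quantitative lower bounds for $C\log n\le d\le n/2$.

Below the threshold there are zero columns, so $s_n=0$. Much is known about the rank and the kernel of such very sparse matrices (see \cite{BLS,CEGHR,DGM}), but those results do not say how far the rest of the spectrum is from zero. We know of no published estimate of $s_+$ for either model in the range below. Our main result gives its exact asymptotics.

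\begin{theorem}\label{thm:square}
Let $M_n$ be an $n\times n$ signed or unsigned random combinatorial matrix with $d$ nonzero entries in each row. If $\min\{d,\log n-d\}/\log\log n\to\infty$, then
\[
\frac{s_+(M_n)}{\sqrt d\,e^{-d}}\longrightarrow\frac12\qquad\text{in probability.}
\]
\end{theorem}

This is the case $m=n$ of part (i) of the next theorem.

\begin{theorem}\label{thm:main}
Let $M$ be an $m\times n$ signed or unsigned random combinatorial matrix with $d$ nonzero entries in each row, and put $\beta:=(m-n)/n+e^{-d}$. Assume that
\begin{equation}\label{eq:ass}
m\ge n,\qquad d\le\log n,\qquad \frac{\min\{\log(1/\beta),\,\log(\beta n)\}}{\log\log n}\to\infty .
\end{equation}
\begin{enumerate}
\item $s_+(M)/(\sqrt d\,\beta)\to1/2$ in probability.
\item For every fixed $a>1/2$, in probability,
\[
\frac1{\beta n}\,\#\{i:\ 0<s_i(M)\le a\sqrt d\,\beta\}\longrightarrow\frac1\pi\int_{1/2}^a\frac{\sqrt{4x^2-1}}{x}\,dx .
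\]
\item With probability tending to $1$, the kernel of $M$ has dimension $ne^{-d}+o(\beta n)$ and is spanned by vectors with fewer than $\log n$ nonzero coordinates.
\end{enumerate}
\end{theorem}

The lower restriction on $d$ in Theorem \ref{thm:square} is optimal up to the diverging factor.

\begin{proposition}\label{prop:fail}
Fix $\eta>0$. If $d\to\infty$ and $d\le(1-\eta)\log\log n$, then in both models $s_+(M_n)\le2e^{-d}$ with probability tending to $1$.
\end{proposition}

We do not determine the asymptotics of $s_+(M_n)$ when $d$ or $\log n-d$ is $O(\log\log n)$.

\begin{remark}[Comparison with the Bai--Yin law]
The matrix $M_n$ has about $ne^{-d}$ zero columns and no zero rows. Deleting the zero columns leaves a slightly tall matrix, for which the Bai--Yin formula would give
\[
\sqrt{d/n}\,\big(\sqrt n-\sqrt{n-ne^{-d}}\big)\sim\tfrac12\sqrt d\,e^{-d}.
\]
Theorem \ref{thm:square} confirms this value, although the relative fluctuations of the column norms, of order $d^{-1/2}$, are exponentially larger than the deviation from squareness. Formally, at $d=\log n$ the formula meets the scale $\sqrt d/n$ of \cite{LLY1,SSYY}.
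\end{remark}

\begin{remark}[Condition numbers]
Each row has norm $\sqrt d$, so by \eqref{eq:basic} below, $\sqrt d\le s_1(M_n)\le3\log n$ with high probability. In the range of Theorem \ref{thm:square} we therefore have
\[
e^d\le\kappa_+(M_n)\le e^d\log n
\]
with high probability. For $d=\lfloor\gamma\log n\rfloor$ with $\gamma\in(0,1)$ this is $n^{\gamma+o(1)}$. By comparison, the dense signed and unsigned models have condition numbers of order $n$ and $n^{3/2}$ \cite{SSYY,LLY1}.
\end{remark}

\begin{remark}[Method]
The proof has three steps. First, we show that most diagonal entries of $(M^TM+z)^{-1}$ are close to one another. This uses the cavity recursion, as in \cite{BLS}, and a multiplicative induction on $z$, as in \cite{BKY}. The recursion is too imprecise to detect $e^{-d}$, so we read off the common value from an exact trace identity.

Second, we add the last $\beta n/2$ rows one by one while raising a lower barrier. This adapts the method of \cite{BSS,SV,CT}, and is related to the resolvent flows of \cite{SW,HK}. Our barrier has a separate height for each coordinate and stops rising at coordinates that become atypical.

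Third, we show that almost-null vectors orthogonal to the kernel have little mass on any small set of coordinates. Here we use a peeling procedure in the spirit of \cite{AK}, and tree expansions like those used to construct almost-null vectors in \cite{GMM,HRT}.
\end{remark}

\subsection{Organization}
Section \ref{sec:prelim} collects notation and estimates for a single row. Section \ref{sec:typical} contains the first two steps, and Section \ref{sec:exceptional} the third. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, and Proposition \ref{prop:fail} in Section \ref{sec:fail}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Until Section \ref{sec:fail} we assume \eqref{eq:ass} and put
\[
L:=\log n,\qquad \rho:=L^{-100},\qquad \delta:=e^{-d},\qquad k:=\lfloor\beta n/2\rfloor .
\]
A quantity is \emph{negligible} if it is $O(L^{-K})$ for every fixed $K$. Thus $\beta$ and $1/(\beta n)$ are negligible. Since $\delta\le\beta$, so is $e^{-cd}$ for every fixed $c>0$. We write w.h.p.\ for ``with probability tending to $1$''. The number $\eps>0$ is fixed and small, $n$ is large depending on $\eps$, and $C,C_0$ are absolute constants, of which $C$ may change from line to line. The relation $a=(1\pm\eps)b$ means $|a-b|\le\eps b$.

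For $S\subset[n]:=\{1,\dots,n\}$, let $P_S$ be the coordinate projection and $v_S:=P_Sv$. Let $M_S$ be the submatrix with columns in $S$, and $W_{SS}$ the principal submatrix of a square matrix $W$. The symbol $\preceq$ denotes the semidefinite order, and $\|\cdot\|$ the operator norm. A \emph{random $d$-row} in $\R^J$ has a uniformly random support of size $d$ in $J$, with nonzero entries as in the model under consideration. All arguments apply to both models. The matrix $B$ consists of the first $m-k$ rows of $M$.

The \emph{degree} of a column is its number of nonzero entries, and $Z$ is the number of zero columns of $M$. W.h.p.,
\begin{equation}\label{eq:basic}
\text{all degrees are at most }8L,\qquad \|M\|\le\sqrt{8dL}\le3L,\qquad Z=\delta n+o(\beta n).
\end{equation}
The first statement is a binomial tail bound, and the second follows by the Schur test. For the third, $\E Z=n(1-d/n)^m=(1+o(1))\delta n$, and $\operatorname{Var}Z\le\E Z$ by negative correlation.

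\subsection{Resolvent identities}
Let $A$ be an $m'\times n$ matrix with rows $x_i$. For $z>0$ put $R=R_A(z):=(A^TA+z)^{-1}$. If $A'$ is obtained from $A$ by deleting $q$ rows, then $R_{A'}-R_A$ has rank at most $q$, and
\begin{equation}\label{eq:delete}
0\preceq R_A\preceq R_{A'}\preceq z^{-1}I,\qquad \tr(R_{A'}-R_A)\le q/z .
\end{equation}
Let $R^{(i)}$ be the resolvent after deleting row $i$. The Sherman--Morrison formula gives $1-x_i^TRx_i=(1+x_i^TR^{(i)}x_i)^{-1}$. Summing over $i$, we obtain
\begin{equation}\label{eq:trace}
\sum_{i=1}^{m'}\frac1{1+x_i^TR^{(i)}x_i}=m'-n+z\tr R .
\end{equation}
Finally, put column $j$ first and reorder the rows so that $A=\left(\begin{smallmatrix}\sigma&Y\\0&A'\end{smallmatrix}\right)$, where $\sigma$ lists the nonzero entries of that column. By the Schur complement and Woodbury formulas,
\begin{equation}\label{eq:schur}
1/R_{jj}=z+\sigma^T(I+YR_{A'}Y^T)^{-1}\sigma .
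\end{equation}

\subsection{Quadratic forms in one row}
Let $x$ be a random $d$-row in $\R^N$, where $n/2\le N\le n$. In both models,
\begin{equation}\label{eq:cov}
\E xx^T\succeq\frac dN\Big(1-\frac dN\Big)I .
\end{equation}
For $W\succeq0$, let $\off_W(x)$ be the sum of $|W_{ll'}|$ over ordered pairs of distinct $l,l'\in\supp x$. We have
\begin{equation}\label{eq:ward}
\sum_{l'}W_{ll'}^2\le\|W\|\,W_{ll}.
\end{equation}
Suppose that all diagonal entries of $W$ are at most $T$. Given one or two elements of $\supp x$, a further element is uniform on at least $N-2$ indices. So \eqref{eq:ward} and the Cauchy--Schwarz inequality give, for every $l$,
\begin{equation}\label{eq:off}
\E[\off_W(x)\mid l\in\supp x]\le2d^2\sqrt{T\|W\|/n}.
\end{equation}
Averaging over $l$ gives the same bound for $\E\off_W(x)$.

\begin{lemma}\label{lem:drift}
Let $T\ge1$ and $0\le p\le\eps d$. Suppose that $uu^T\preceq W$, that $W_{ll}\le T$ for all $l$, and that $\|W\|\le nT/d^{10}$. Then
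\[
\E\,\frac{\ip ux^2}{1+x^TWx+p\ip ux^2}\ge\frac{\|u\|_2^2}{(1+2\eps)nT}.
\]
\end{lemma}

\begin{proof}
Assume $u\ne0$, and let $\Delta$ be the denominator. Comparing each $|u_l|$ with the largest one on $\supp x$, we get $\sum_{l\in\supp x}u_l^2\le T+\off_{uu^T}(x)$. Hence
\[
\Delta\le(1+d+p)T+\Gamma,\qquad \Gamma:=\off_W(x)+2d\off_{uu^T}(x).
\]
By \eqref{eq:off}, $\E[\Gamma\mid l\in\supp x]\le6T/d^2$. Since $\ip ux^2\le d\sum_{l\in\supp x}u_l^2$, this and \eqref{eq:cov} give
\[
\E[\ip ux^2\Gamma]\le6T\|u\|_2^2/N\le T\,\E\ip ux^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E\frac{\ip ux^2}{\Delta}\ge\frac{(\E\ip ux^2)^2}{\E[\ip ux^2\Delta]}\ge\frac{\E\ip ux^2}{(d+p+2)T}.
\]
Now use \eqref{eq:cov} and $d\to\infty$.
\end{proof}

The next lemma gives a lower tail probability much smaller than $\delta$. It uses the randomness of the support, because the signs alone cannot give a bound below $2^{-d}$.

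\begin{lemma}\label{lem:tail}
Let $N=n$ and $t>0$. Suppose that $W\succeq0$, that $\|W\|\le\rho^3nt$, and that $W_{ll}\ge t$ for all but $\rho n$ indices $l$. Then
\[
\Prob\big(x^TWx\le(1-\eps)dt\big)\le3\delta^2 .
\]
\end{lemma}

\begin{proof}
Put $a:=2/\eps$. Let $g$ be a centered Gaussian vector with covariance $W$, and let
\[
\phi:=\frac1n\sum_{l=1}^n\exp\big(\mathrm i\sqrt{2a/t}\,g_l\big).
\]
Let $y$ be a sum of $d$ independent random $1$-rows. Their supports are distinct with probability at least $1/2$, and conditionally on this, $y$ has the law of $x$. Therefore
\[
\E e^{-ax^TWx/t}\le2\,\E e^{-ay^TWy/t}=2\,\E e^{\mathrm i\sqrt{2a/t}\ip gy}\le2\,\E|\phi|^d .
\]
We have $0\le\E\phi=n^{-1}\sum_le^{-aW_{ll}/t}\le e^{-a}+\rho$. As a function of a standard Gaussian vector, $\phi$ has Lipschitz constant at most $\sqrt{2a\|W\|/(nt)}\le\sqrt{2a\rho^3}$. Gaussian concentration gives $\Prob(|\phi-\E\phi|>\rho)\le4e^{-1/(8a\rho)}$. Since $|\phi|\le1$ and $\rho d\to0$,
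\[
\E e^{-ax^TWx/t}\le2(e^{-a}+2\rho)^d+8e^{-1/(8a\rho)}\le3e^{-ad}.
\]
By Markov's inequality, the probability in question is at most $3e^{-a\eps d}=3\delta^2$.
\end{proof}

\subsection{Concentration for permutations}
We use the following result of Adamczak, Chafa\"i and Wolff, in a rescaled form.

\begin{lemma}[{\cite[Theorem 3.1]{ACW}}]\label{lem:perm}
Let $w\in[-a,a]^N$, and let $w_\pi$ be a uniformly random rearrangement of its coordinates. If $f:\R^N\to\R$ is convex and $1$-Lipschitz, then for all $u>0$,
\[
\Prob\big(|f(w_\pi)-\E f(w_\pi)|\ge u\big)\le2\exp(-cu^2/a^2),
\]
where $c>0$ is an absolute constant.
\end{lemma}

\section{Estimates on typical coordinates}\label{sec:typical}

\subsection{The diagonal of the resolvent}

\begin{proposition}\label{prop:diag}
Let $A$ be $M$ or $B$, let $m'$ be its number of rows, and put $\beta':=(m'-n)/n+\delta\in[\beta/2,\beta]$. Let $z\in[\beta^2,1]$ be deterministic, and define $t_*>0$ by
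\begin{equation}\label{eq:tstar}
dt_*(\beta'+zt_*)=1 .
\end{equation}
Then w.h.p.\ $R_A(z)_{jj}\le(1+\eps)t_*$ for all but $\rho n$ indices $j$.
\end{proposition}

\begin{proof}
It suffices to obtain the factor $1+C\eps$. The number $y=zt_*$ satisfies $dy(\beta'+y)=z\ge\beta^2$, so $y\ge\beta/(2d)$. Thus $1/(nzt_*)$ is negligible. Also $\log(1/z)=O(L)$.

Choose scales $z_i=2^{-i}z_0$, where $z_0\in[2d,4d)$ and the last scale is $z$. Let $\mathcal T$ be the set of integer powers of $1+\eps$ in $[1/(20d),2/z]$. There are $O(L^2)$ pairs $(z_i,t)$ with $t\in\mathcal T$. Call a pair \emph{admissible} if $nz_it\ge\rho^{-4}$. With $R=R_A(z_i)$, define two events:
\begin{itemize}
\item $\mathcal H(z_i,t)$: all but $\rho n$ of the $R_{jj}$ are at most $3t$, and $\frac1n\sum_j\min\{R_{jj},4t\}=(1\pm\eps)t$;
\item $\mathcal C(z_i,t)$: all but $\rho n$ of the $R_{jj}$ equal $(1\pm C_0\eps)t$.
\end{itemize}

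\emph{Step 1. For every admissible pair, $\Prob(\mathcal H\setminus\mathcal C)\le\rho$.}

Fix $j$ and use the notation of \eqref{eq:schur}, with $R':=R_{A'}(z_i)$. The degree $D$ of column $j$ in $A$ is $(1\pm\eps)d$, except with negligible probability. If this holds together with $\mathcal H$, then \eqref{eq:delete} and admissibility imply
\begin{equation}\label{eq:cavity}
\#\{l:R'_{ll}>4t\}\le2\rho n,\qquad \frac1{n-1}\sum_{l\ne j}\min\{R'_{ll},4t\}=(1\pm2\eps)t .
\end{equation}
Condition on column $j$ and on $A'$, and assume only that $D=(1\pm\eps)d$ and that \eqref{eq:cavity} holds. The rows of $Y$ are independent random $(d-1)$-rows. We generate their supports from $D(d-1)\le2d^2$ independent uniform indices, which are distinct except with probability $O(d^4/n)$.

For two of these indices, \eqref{eq:ward} gives $\E[(R'_{ll'})^2/R'_{ll}]\le2\rho^4t$. So except with probability $8d^4\rho^3$, all pairs satisfy
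\[
|R'_{ll'}|\le\sqrt{\rho\,tR'_{ll}}\le\sqrt\rho\,(t+R'_{ll}).
\]
By diagonal dominance, the off-diagonal part of $R'$, restricted to these indices, then lies between $\pm\eps\diag(t+R'_{ll})$.

Let $b_r$ be the sum of $R'_{ll}$ over the support of row $r$ of $Y$. By Hoeffding's inequality, except with negligible probability, the sum of $\min\{R'_{ll},4t\}$ over each row is $(1\pm4\eps)dt$. The probability that more than $\eps d$ rows contain an index with $R'_{ll}>4t$ is at most $2^{2d}(3\rho d)^{\eps d}$, which is negligible too. Outside these events, every $b_r$ is at least $(1-4\eps)dt$, and all but $\eps d$ of them are at most $(1+4\eps)dt$. As the rows of $Y$ have disjoint supports, we also get
\[
(1-3\eps)\diag(b_r)\preceq YR'Y^T\preceq(1+3\eps)\diag(b_r).
\]
Now \eqref{eq:schur} yields
\[
R_{jj}=(1\pm C\eps)t',\qquad t':=\Big(z_i+\frac d{1+dt}\Big)^{-1}.
\]
Thus the probability that $\mathcal H$ holds and this estimate fails for $j$ is at most $\rho^2$. By Markov's inequality, outside an event of probability $\rho$, the event $\mathcal H$ implies the estimate for all but $\rho n$ indices. The two conditions in $\mathcal H$ then force $t'=(1\pm C\eps)t$. This gives $\mathcal C$, for a suitable absolute constant $C_0$.

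\emph{Step 2. Induction over the scales.}

By Step 1, w.h.p.\ $\mathcal H$ implies $\mathcal C$ for all admissible pairs. Consider the statement that all but $\rho n$ diagonal entries of $R_A(z_i)$ lie in some interval $[u,2.1u]$. It holds w.h.p.\ for $i=0$. Indeed, all but $\rho n$ columns have degree at most $2d$, and for those, $1/(z_0+2d)\le R_{jj}\le1/z_0$.

Suppose it holds for $i$. The average of the entries in $[u,2.1u]$ lies in $[1/(10d),1/z]$, because $R_A(z_i)\succeq R_A(z_0)$. If $t_i$ is the nearest point of $\mathcal T$ to this average, then $\mathcal H(z_i,t_i)$ holds. If the pair is admissible, then $\mathcal C(z_i,t_i)$ holds as well. Since $R_A(z_i)\preceq R_A(z_{i+1})\preceq2R_A(z_i)$, the statement follows for $i+1$.

If we meet a pair that is not admissible, we use that $y\mapsto yR_A(y)_{jj}$ is nondecreasing. For all but $\rho n$ indices,
\[
R_A(z)_{jj}\le3z_it_i/z\le3\rho^{-4}/(nz)\le t_*,
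\]
and we are done. So we may assume that $\mathcal C(z,t)$ holds for some admissible pair $(z,t)$.

\emph{Step 3. The value of $t$.}

Fix an admissible pair $(z,t)$. On $\mathcal C(z,t)$, each $R^{(i)}$ satisfies the hypotheses of Lemma \ref{lem:tail} with $(1-C_0\eps)t$ in place of $t$, by \eqref{eq:delete}. Since $R^{(i)}$ is independent of $x_i$,
\[
\Prob\big(\mathcal C(z,t)\text{ and }x_i^TR^{(i)}x_i\le(1-C\eps)dt\big)\le3\delta^2 .
\]
Apply Markov's inequality and a union bound over $\mathcal T$. W.h.p., for the $t$ found in Step 2, at most $\eps\delta n$ rows satisfy this inequality. Every zero column contributes $1$ to $z\tr R$. Hence \eqref{eq:trace} gives
\[
\frac{(1+C\eps)n}{dt}+\eps\delta n\ \ge\ m'-n+Z+(1-C\eps)nzt .
\]
By \eqref{eq:basic}, $dt(\beta'+zt)\le1+C\eps$. Comparing with \eqref{eq:tstar}, we get $t\le(1+C\eps)t_*$.
\end{proof}

\subsection{Invertibility over spread vectors}

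The next proposition gives the sharp lower bound for vectors that have little mass on a certain small set.

\begin{proposition}\label{prop:barrier}
W.h.p.\ there is a set $J\subset[n]$ with $|J^c|\le2\rho n$ such that
\[
\|Mv\|_2^2+\beta^2\|v\|_2^2\ge\Big(\frac14-\eps\Big)d\beta^2\,\|v_J\|_2^2\qquad\text{for all }v\in\R^n .
\]
\end{proposition}

\begin{proof}
Again it suffices to obtain $C\eps$ in place of $\eps$. Put
\[
t:=\frac2{d\beta},\qquad T:=(1+\eps)^3t,\qquad h:=\frac1{(1+3\eps)nT},\qquad p:=\eps d .
\]
Let $H_0:=B^TB+\beta^2I$ and $J_0:=\{j:(H_0^{-1})_{jj}\le(1+\eps)t\}$. For $A=B$, equation \eqref{eq:tstar} gives $t_*\le t$. So $|J_0^c|\le\rho n$ w.h.p., by Proposition \ref{prop:diag}. Condition on such a $B$.

We define positive definite matrices $H_i$ and decreasing sets $J_i$ for $1\le i\le k$. In step $i$, write $H=H_{i-1}$, $R=H^{-1}$ and $J=J_{i-1}$, and let $x$ be row $m-k+i$ of $M$. If $|J^c|>2\rho n$, the process halts and stays constant. Otherwise, call the step \emph{regular} if $\|R_{JJ}\|\le nt/d^{10}$, and \emph{idle} if not. Put $\widetilde H:=H-hP_J$ in a regular step and $\widetilde H:=H$ in an idle step. Then set
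\[
H_i:=\widetilde H+\mathbf 1_{\{\supp x\subset J\}}\,xx^T,\qquad J_i:=\{j\in J:(H_i^{-1})_{jj}\le(1+\eps)^2t\}.
\]
In a regular step, $hP_J\preceq h\|R_{JJ}\|H\preceq d^{-10}H$. So $\widetilde H$ is positive definite, and $\widetilde R:=\widetilde H^{-1}\preceq(1+\eps)R$. In particular, $W:=\widetilde R_{JJ}$ has diagonal entries at most $T$ and norm at most $nT/d^{10}$. Below, $\E_x$ denotes expectation over $x$ given the past.

\emph{Few coordinates are removed.} Consider a regular step and $j\in J$. Put $a:=\widetilde R_{jj}$ and $u:=a^{-1/2}P_J\widetilde Re_j$. By the Cauchy--Schwarz inequality, $uu^T\preceq W$, and so $h\|u\|_2^2<1$. The Woodbury formula gives $R\succeq\widetilde R-h\widetilde RP_J\widetilde R$, whence
\[
R_{jj}\ge a(1-h\|u\|_2^2).
\]
The event $\supp x\subset J$ has probability at least $1-2\rho d$. On this event,
\[
(H_i^{-1})_{jj}=a(1-\xi),\qquad \xi:=\frac{\ip ux^2}{1+x^TWx}\in[0,1],
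\]
and otherwise $(H_i^{-1})_{jj}=a$. We have $(1-\xi)^p\le1-p\xi/(1+p\xi)$, and $\xi/(1+p\xi)$ is the ratio in Lemma \ref{lem:drift}. That lemma and Bernoulli's inequality give
\begin{equation}\label{eq:super}
\E_x\big[(H_i^{-1})_{jj}^p\big]\le a^p(1-ph\|u\|_2^2)\le a^p(1-h\|u\|_2^2)^p\le R_{jj}^p .
\end{equation}
In an idle step, $H_i^{-1}\preceq R$. Thus for $j\in J_0$, the process $(H_i^{-1})_{jj}^p$, stopped when $j$ is removed, is a nonnegative supermartingale. Hence $\Prob(j\notin J_k)\le(1+\eps)^{-p}$, which is negligible. By Markov's inequality, w.h.p.\ $|J_k^c|\le2\rho n$, and then the process never halts.

\emph{Few steps are idle.} Let $\Phi_i:=\sum_{j\in J_i}(H_i^{-1})_{jj}$, so that $\Phi_0\le2nt$. In a regular step, $\E_x\Phi_i\le\Phi_{i-1}$ by \eqref{eq:super} and Jensen's inequality. In an idle step, $x^TRx\le d^2T$ whenever $\supp x\subset J$. So the Sherman--Morrison formula and \eqref{eq:cov} give
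\[
\Phi_{i-1}-\E_x\Phi_i\ge\frac d{2n}\cdot\frac{\|R_{JJ}\|^2}{1+d^2T}\ge\frac{nt}{d^{22}} .
\]
Since $\Phi_k\ge0$, the expected number of idle steps is at most $2d^{22}=o(k)$.

Therefore w.h.p.\ at least $(1-\eps)k$ steps are regular, and
\[
0\preceq H_k\preceq M^TM+\beta^2I-(1-\eps)kh\,P_{J_k}.
\]
As $kh\ge(1-C\eps)d\beta^2/4$, the set $J_k$ has the required property.
\end{proof}

\section{Estimates on exceptional coordinates}\label{sec:exceptional}

Let $G$ be the bipartite graph that joins a row and a column when the corresponding entry of $M$ is nonzero. For a set $X$ of columns, let $G_X$ be the subgraph induced by $X$ and the rows meeting $X$. The terms \emph{connected}, \emph{component} and \emph{cycle}, applied to $X$, refer to $G_X$.

\subsection{Columns of small degree}

Let $F_0$ be the set of columns of degree at most $d/2$. We build a set $F$ one column at a time. First we add the columns of $F_0$. Then, as long as possible, we add a column lying in at least $d/4$ rows that meet the current set. At the end,
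\begin{equation}\label{eq:core}
\text{every column outside $F$ lies in more than $d/4$ rows that avoid $F$.}
\end{equation}
Let $\mathcal K$ be the space of vectors in $\ker M$ that are supported on $F$.

\begin{lemma}\label{lem:F}
The following statements hold w.h.p.
\begin{enumerate}
\item Every connected set of $q\le L^{14}$ columns meets at most $4d\max\{q,L\}$ rows.
\item $|F|\le\rho n$, and every component of $F$ has fewer than $L$ columns and at most one cycle.
\item $\|v_F\|_2\le2L\|Mv_F\|_2$ for every $v\perp\mathcal K$.
\item $\dim\mathcal K=\delta n+o(\beta n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{$(q,\nu)$-skeleton} is a connected subgraph of $G$ with $q$ columns and cycle rank $\nu$, in which every row has degree at least $2$. (The cycle rank is the number of edges minus the number of vertices plus one.) A connected set of $q$ columns with cycle rank at least $\nu$ is the column set of such a skeleton. A skeleton with $q'$ rows has $q+q'-1+\nu$ edges, so $q'\le q-1+\nu$.

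To specify a skeleton, choose a plane spanning tree in at most $4^{q+q'}$ ways, the remaining edges in at most $(qq')^\nu$ ways, and the labels in at most $n^q(2n)^{q'}$ ways. The result is present in $G$ with probability at most $(d/n)^{q+q'-1+\nu}$. So the expected number of $(q,\nu)$-skeletons is at most
\begin{equation}\label{eq:skeleton}
n(8d)^{2q}\big(8d^2(q+\nu)^2/n\big)^\nu .
\end{equation}
The presence of a given skeleton is independent of all rows outside it. If $q+\nu\le L^{15}$, the number of outside rows meeting a given set of $q_0$ of its columns is binomial with mean $(1+o(1))dq_0$.

(i) By \eqref{eq:skeleton} with $\nu=0$ and the Chernoff bound, the failure probability is at most
\[
\sum_qn(8d)^{2q}e^{-d\max\{q,L\}}=o(1).
\]

(ii) Put $e(X):=\sum_r(|X\cap\supp x_r|-1)$, where the sum is over the rows meeting $X$. For connected $X$, the cycle rank is $e(X)-|X|+1$. By \eqref{eq:skeleton} with $\nu=q+1$, w.h.p.\ $e(X)\le2|X|$ for every connected $X$ with $|X|\le L^4$.

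Next, let $q\le L^4$ and $\nu\in\{0,2\}$. By the Chernoff bound, the expected number of $(q,\nu)$-skeletons with at least half of their columns in $F_0$ is at most
\[
n(8d)^{2q}\,2^qe^{-dq/18}(L^{11}/n)^\nu\le ne^{-dq/20}(L^{11}/n)^\nu .
\]
So w.h.p.\ every connected set of at most $L^4$ columns, at least half of which are in $F_0$, has fewer than $L$ columns and at most one cycle.

Now argue by induction along the construction of $F$. Suppose that all current components have fewer than $L$ columns. By \eqref{eq:basic}, the next column creates a component $X$ with $|X|\le8dL^2+1\le L^4$. Each column of $X\setminus F_0$ contributed at least $d/4$ to $e(X)$ when it was added. Hence $|X\setminus F_0|\le8|X|/d\le|X|/2$. It follows that $X$ has fewer than $L$ columns and at most one cycle. It also follows that $|F|\le2|F_0|$. Since $\E|F_0|/n$ is negligible, (ii) is proved.

(iii) Let $X$ be a component of $F$. A graph with at most one cycle has at most two perfect matchings. So every minor of $M_X$ is an integer of absolute value at most $2$. If $M_X$ has rank $r\ge1$, take a nonsingular $r\times r$ submatrix. By Cramer's rule its inverse has norm at most $2r$, so $s_+(M_X)=s_r(M_X)\ge1/(2L)$. Different components meet disjoint sets of rows, and $v_F$ is orthogonal to $\mathcal K$. This gives (iii).

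(iv) The space $\mathcal K$ is spanned by its nonzero vectors of minimal support, and each minimal support determines its vector up to a scalar. The supports of size one are the zero columns. Any other minimal support $X$ is connected, and no row meets it exactly once. By (ii), $G_X$ is then a $(q,\nu)$-skeleton with $2\le q<L$ and $\nu\le1$, whose columns meet no outside row. This last condition has probability at most $2e^{-dq}$. So the expected number of such skeletons is at most
\[
\sum_{q\ge2}4n(8d)^{2q}e^{-dq}=O(d^4\delta^2n)=o(\beta n).
\]
Markov's inequality and \eqref{eq:basic} complete the proof.
\end{proof}

\subsection{Delocalization of almost-null vectors}

The set $J$ in Proposition \ref{prop:barrier} depends on the whole matrix. We therefore need an estimate that holds for all small sets at once.

\begin{proposition}\label{prop:deloc}
W.h.p., every unit vector $v\perp\mathcal K$ with $\|Mv\|_2^2\le\sqrt\beta$ satisfies $\|v_S\|_2\le1/L$ for all $S\subset[n]$ with $|S|\le n/L^{50}$.
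\end{proposition}

\begin{proof}
Put $z:=\sqrt\beta$. We will show that w.h.p., for every unit vector $v$ with $\|Mv\|_2^2\le z$,
\begin{equation}\label{eq:min}
\min_{j\in S}|v_j|\le\frac{L^{-4}}{\sqrt{|S|}}\qquad\text{for all }S\subset F^c\text{ with }1\le|S|\le n/L^{50}.
\end{equation}
This suffices. Indeed, ordering the coordinates by size, we get $\|v_S\|_2^2\le L^{-8}\sum_{i\le|S|}1/i\le L^{-7}$ for all such $S$. This applies to the set $\partial F$ of columns outside $F$ that share a row with $F$, because $|\partial F|\le8dL\rho n$. On the rows meeting $F$ we have $Mv_F=Mv-Mv_{\partial F}$, and on the other rows $Mv_F=0$. So for $v\perp\mathcal K$, Lemma \ref{lem:F}(iii) gives
\[
\|v_F\|_2\le2L\big(\sqrt z+3L\cdot L^{-7/2}\big)\le7L^{-3/2},
\]
and the proposition follows.

Let $b:=\lceil d/5\rceil$, and let $\ell$ be the least integer with $b^\ell\ge L^5$. Then $b^\ell\le L^6$, and $100^\ell=L^{o(1)}$ because $b\to\infty$. Fix any $S\subset[n]$ of size $1\le s\le n/L^{50}$, and put $N:=L^{14}s$.

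\emph{Step 1. Exploration.} We build a forest by breadth-first search. Its roots are the columns of $S$, which form generation $0$ and count as discovered. To \emph{process} a column $c$, we find all rows that contain $c$ and have not yet been revealed. We make them children of $c$ and reveal their other entries one at a time. If an entry lies in an undiscovered column, that column becomes a child of the row and joins the next generation. Otherwise the entry is a \emph{collision}. We process generations $0,\dots,\ell-1$, and abort if more than $N$ entries would be revealed.

By Lemma \ref{lem:F}(i) and induction, the rows within graph distance $2\ell-1$ of any one column have at most $(4d^2)^\ell L\le L^{14}$ entries in total. So w.h.p.\ the exploration does not abort for any $S$.

Given the past, a new entry is uniform among the unprocessed columns not yet used in its row. So it is a collision with probability at most $3N/n$. The probability that some $S$ of size $s$ has at least $3s$ collisions is therefore at most
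\[
\binom ns\binom N{3s}\Big(\frac{3N}n\Big)^{3s}\le\Big(\frac{e^4L^{84}s^2}{n^2}\Big)^s\le(e^4L^{-16})^s .
\]
The sum over $s$ is $o(1)$.

\emph{Step 2. Expansion along trees.} Call a root \emph{good} if it is the root of a subtree with the following properties. Each column of generation less than $\ell$ has exactly $b$ children in the subtree, and each row has $d-1$ children in the subtree.

Suppose that $S\subset F^c$ and that there are fewer than $3s$ collisions. Then at least half of the trees contain at most $12$ endpoints of collision edges, counted with multiplicity. In such a tree, by \eqref{eq:core}, each processed column outside $F$ has at least $d/4-13\ge b$ children that avoid $F$ and have no collision. The children of these rows are again outside $F$. So at least half of the roots are good.

Return to an arbitrary $S$. For each good root, choose a subtree by a rule that depends only on the exploration. If a column $c$ has children $r_1,\dots,r_b$ in this subtree, then
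\[
e_c=\frac1b\sum_{a=1}^bM_{r_ac}\,x_{r_a}-\frac1b\sum_{a=1}^b\sum_{c'\ne c}M_{r_ac}M_{r_ac'}\,e_{c'} .
\]
Iterating this from a good root $j$, we obtain $e_j=M^Ty_j+w_j$. Here $w_j$ has $(b(d-1))^\ell$ nonzero coordinates, all equal to $\pm b^{-\ell}$ and all in generation $\ell$. Moreover,
\[
\|w_j\|_2^2\le5^\ell\le L,\qquad \|y_j\|_2^2=\sum_{i=1}^\ell b^{-i}(d-1)^{i-1}\le5^\ell\le L .
\]
For $\sigma\in\{-1,1\}^S$, put $w:=\sum\sigma_jw_j$ and $y:=\sum\sigma_jy_j$, with sums over the good roots. Since the trees are disjoint,
\begin{equation}\label{eq:wy}
\|w\|_2^2\le Ls,\qquad\|y\|_2^2\le Ls,\qquad\|w\|_\infty\le L^{-5},\qquad|\supp w|\le N\le n/L^{36}.
\end{equation}

\emph{Step 3. The unrevealed rows.} Condition on an exploration that does not abort. Let $U$ be the set of unprocessed columns, so that $\supp w\subset U$ and $|U|\ge n/2$. The unrevealed rows are independent random $d$-rows in $\R^U$. Let $M'$ be the matrix they form, and put $Q:=zR_{M'}(z)$, acting on $\R^U$. Then $0\preceq Q\preceq I$, and the law of $Q$ is invariant under permutations of $U$. So the joint law of $(\tr Q,w^TQw)$ is unchanged if we replace $w$ by an independent random rearrangement $w_\pi$.

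The matrix $\E_\pi w_\pi w_\pi^T$ has eigenvalue $(\sum_lw_l)^2/|U|$ on the constant vectors. On their orthogonal complement it is a multiple of the identity, with eigenvalue at most $\|w\|_2^2/(|U|-1)$. Hence, if $\tr Q\le n/L^{30}$,
\[
\E_\pi\|Q^{1/2}w_\pi\|_2^2\le\frac{\|w\|_2^2\,(\tr Q+|\supp w|)}{|U|-1}\le L^{-28}s .
\]
Lemma \ref{lem:perm} with $a=L^{-5}$ now gives
\[
\Prob\Big(\|Q^{1/2}w\|_2>\tfrac15L^{-4}\sqrt s\ \text{ and }\ \tr Q\le n/L^{30}\Big)\le2e^{-c'L^2s}
\]
for an absolute constant $c'>0$. This allows a union bound over $s$ and the at most $(2n)^s$ pairs $(S,\sigma)$.

The condition on the trace holds w.h.p.\ for all $S$ simultaneously. Indeed, \eqref{eq:tstar} gives $zt_*\le\sqrt z$, so \eqref{eq:delete} and Proposition \ref{prop:diag} give
\[
\tr Q\le z\tr R_M(z)+N\le(\rho+2\sqrt z)n+N\le n/L^{30}.
\]
Thus w.h.p.\ $\|Q^{1/2}w\|_2\le\frac15L^{-4}\sqrt s$ for all $S$ and $\sigma$.

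Finally, let $S\subset F^c$, and let $v$ be a unit vector with $\|Mv\|_2^2\le z$. Then
\[
\|Q^{-1/2}v_U\|_2^2=\|v_U\|_2^2+\|M'v_U\|_2^2/z\le2 .
\]
Choose $\sigma_j$ so that $\sigma_jv_j=|v_j|$. By Step 2 and \eqref{eq:wy},
\[
\frac s2\min_{j\in S}|v_j|\le\ip{Mv}y+\ip vw\le\sqrt{zLs}+\frac{\sqrt2}5L^{-4}\sqrt s\le\frac12L^{-4}\sqrt s .
\]
This is \eqref{eq:min}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\emph{The lower bound and the kernel.} Suppose that the conclusions of Proposition \ref{prop:barrier}, Lemma \ref{lem:F} and Proposition \ref{prop:deloc} hold. Let $v\perp\mathcal K$ be a unit vector. If $\|Mv\|_2^2\le\sqrt\beta$, then $\|v_J\|_2^2\ge1-L^{-2}$, and hence
\begin{equation}\label{eq:lower}
\|Mv\|_2^2\ge\Big(\frac14-2\eps\Big)d\beta^2 .
\end{equation}
If $\|Mv\|_2^2>\sqrt\beta$, then \eqref{eq:lower} holds because $\beta$ is negligible. It follows that $\ker M=\mathcal K$ and that $s_+(M)^2\ge(\frac14-2\eps)d\beta^2$. This is the lower bound in (i). Part (iii) follows from Lemma \ref{lem:F}(ii) and (iv), since $\mathcal K$ is spanned by vectors supported on single components of $F$.

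\emph{The Stieltjes transform.} Fix $\zeta>0$, and put $z:=\zeta d\beta^2$ and $R:=R_M(z)$. For $A=M$, the solution of \eqref{eq:tstar} is
\[
t_*=\frac{\tau(\zeta)}{d\beta},\qquad \tau(\zeta):=\frac{\sqrt{1+4\zeta}-1}{2\zeta}.
\]
Write $s_i=s_i(M)$, and let $v^{(i)}$ be corresponding orthonormal right singular vectors. We claim that
\begin{equation}\label{eq:stieltjes}
t_+:=\frac1n\sum_{i:\,s_i>0}\frac1{s_i^2+z}\qquad\text{satisfies}\qquad \frac{t_+}{t_*}\to1\quad\text{in probability.}
\end{equation}
Let $S:=\{j:R_{jj}>(1+\eps)t_*\}$. By Proposition \ref{prop:diag}, $|S|\le\rho n$ w.h.p. We apply Proposition \ref{prop:deloc} to the vectors $v^{(i)}$ with $0<s_i^2\le\sqrt\beta$, and bound the other terms trivially:
\[
nt_+\le\sum_{j\notin S}R_{jj}+\sum_{i:\,s_i>0}\frac{\|v^{(i)}_S\|_2^2}{s_i^2+z}\le(1+\eps)nt_*+L^{-2}nt_++\frac n{\sqrt\beta}.
\]
Since $\beta^{-1/2}=o(t_*)$, this gives $t_+\le(1+2\eps)t_*$ w.h.p.

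For the reverse bound, let $S_i:=\{j:R^{(i)}_{jj}>(1+2\eps)t_*\}$. If $|S|\le\rho n$, then $|S_i|\le2\rho n$ for all $i$, by \eqref{eq:delete}. Condition on any $R^{(i)}$ with $|S_i|\le2\rho n$. The row $x_i$ avoids $S_i$ with probability $1-o(1)$. Given that it does, \eqref{eq:off} bounds the mean of $\off_{R^{(i)}}(x_i)$ by $3d^2\sqrt{t_*/(nz)}=o(t_*)$. So with conditional probability $1-o(1)$,
\[
1+x_i^TR^{(i)}x_i\le(1+3\eps)dt_* .
\]
By Markov's inequality, w.h.p.\ this holds for all but $o(n)$ rows. Now \eqref{eq:tstar}, \eqref{eq:trace} and part (iii) give
\[
(1-4\eps)(\beta+zt_*)=\frac{1-4\eps}{dt_*}\le\frac{m-n+\dim\ker M}n+zt_+=\beta+o(\beta)+zt_+ .
\]
Since $zt_*=\zeta\tau(\zeta)\beta$ and $\eps$ is arbitrary, \eqref{eq:stieltjes} follows.

\emph{The density and the upper bound.} Let $\mu_n$ be the measure that places mass $1/(\beta n)$ at $s_i^2/(d\beta^2)$ for each $i$ with $s_i>0$. By \eqref{eq:stieltjes}, for every $\zeta>0$,
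\[
\int\frac{\mu_n(dy)}{y+\zeta}=d\beta t_+\longrightarrow\tau(\zeta)=\int\frac{\mu(dy)}{y+\zeta},\qquad \mu(dy):=\frac{\sqrt{4y-1}}{2\pi y}\,\mathbf 1_{\{y>1/4\}}\,dy,
\]
in probability. The integral formula for $\tau$ follows from the Stieltjes transform of the Marchenko--Pastur law by the substitution $y\mapsto1/y$.

The linear span of the functions $(y+1)/(y+\zeta)$, $\zeta>0$, is dense in $C([0,\infty])$ by the Stone--Weierstrass theorem, since its closure is an algebra. So the finite measures $\mu_n(dy)/(y+1)$ converge weakly in probability to $\mu(dy)/(y+1)$. As $\mu$ has no atoms, $\mu_n([0,a^2])\to\mu([0,a^2])$ in probability. The substitution $y=x^2$ gives (ii).

The limit in (ii) is positive for every $a>1/2$. Hence $s_+(M)\le a\sqrt d\,\beta$ w.h.p. This completes the proof of (i), and with it the proof of Theorem \ref{thm:square}. \qed

\section{Proof of Proposition \ref{prop:fail}}\label{sec:fail}

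Now $m=n$, $\beta=\delta$, $d\to\infty$ and $d\le(1-\eta)\log\log n$. We keep the definitions of $k$ and $B$. The proofs of Lemma \ref{lem:tail} and Proposition \ref{prop:diag} used \eqref{eq:ass}, the value of $L$ and the bound $z\ge\beta^2$ only through the following facts:
\begin{itemize}
\item $d\le L$, $\log(1/z)=O(L)$, $\beta\to0$, and $Z=\delta n+o(\beta n)$ w.h.p.;
\item $e^{-cd}$, $1/n$ and $1/(nzt_*)$ are $O(L^{-K})$ for all fixed $c,K>0$.
\end{itemize}
These facts hold here with $L:=d$ and $z:=\delta^5$, because $1\le t_*\le2/(d\delta)$ and $n\delta^5\ge\sqrt n$. So w.h.p.\ the set $J:=\{j:R_B(z)_{jj}\le1/\delta\}$ satisfies $|J^c|\le n/d^{100}$. Also, w.h.p.\ $B$ has at least $\delta n/2$ zero columns, and these lie outside $J$. Condition on such a $B$.

Put $q:=\lfloor e^d\rfloor$. Consider tuples of distinct zero columns $c_1,\dots,c_q$ of $B$ and distinct rows $r_1,\dots,r_q$ among the last $k$ rows of $M_n$. Call a tuple a \emph{path} if the following conditions hold. For $i<q$, the support of row $r_i$ meets $J^c$ exactly in $\{c_i,c_{i+1}\}$. The support of row $r_q$ meets $J^c$ exactly in $\{c_q\}$. No other row meets $X:=\{c_1,\dots,c_q\}$.

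There are at least $(\delta n/4)^{2q}$ tuples. The condition on $r_i$ has probability at least $n^{-2}$ for $i<q$, and at least $n^{-1}$ for $i=q$. The last condition has probability $\alpha_q^{k-q}\ge e^{-q}$, where $\alpha_q:=\binom{n-q}d/\binom nd$. So the number $\mathcal N$ of paths satisfies
\[
\E\mathcal N\ge n(\delta^2/50)^q\to\infty,
\]
because $qd=o(\log n)$. A path is an entire component of $G_{J^c}$, and the component determines its labelling. So distinct paths are disjoint. Since $\alpha_{2q}\le\alpha_q^2$ and $\alpha_q^{2q}\to1$, we get $\E\mathcal N^2\le\E\mathcal N+(1+o(1))(\E\mathcal N)^2$. By Chebyshev's inequality, a path exists w.h.p.

Fix a path. Let $v$ be supported on $X$, with $v_{c_i}=\pm(q+1-i)$ and signs chosen so that $|(M_nv)_{r_i}|=1$ for all $i$. Then $\|M_nv\|_2^2=q$ and $\|v\|_2^2\ge q^3/3$.

It remains to check that $v$ is almost orthogonal to the kernel. Let $u\in\ker M_n$ be a unit vector. For $j\in J$, the Cauchy--Schwarz inequality gives
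\[
u_j^2\le R_B(z)_{jj}\,u^T(B^TB+z)u\le\delta^4 .
\]
Using the rows $r_q,\dots,r_1$ in turn, we get $|u_{c_i}|\le qd\delta^2$ for all $i$. So $\|u_X\|_2\le d\sqrt\delta=o(1)$. The projection of $v$ onto $(\ker M_n)^\perp$ therefore has norm $(1-o(1))\|v\|_2$, and
\[
s_+(M_n)\le\frac{\sqrt3+o(1)}q\le2e^{-d}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{ACW} R. Adamczak, D. Chafa\"i, and P. Wolff. Circular law for random matrices with exchangeable entries. Random Structures Algorithms 48 (2016). arXiv:1402.3660.
\bibitem{AK} N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. SIAM J. Comput. 26 (1997).
\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21 (1993).
\bibitem{BR} A. Basak and M. Rudelson. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. Probab. Theory Related Fields 180 (2021).
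\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012).
\bibitem{BKY} R. Bauerschmidt, A. Knowles, and H.-T. Yau. Local semicircle law for random regular graphs. Comm. Pure Appl. Math. 70 (2017).
\bibitem{BLS} C. Bordenave, M. Lelarge, and J. Salez. The rank of diluted random graphs. Ann. Probab. 39 (2011).
\bibitem{BDH} G. Brito, I. Dumitriu, and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. Combin. Probab. Comput. 31 (2022).
\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields 170 (2018).
\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. arXiv:1906.05757.
\bibitem{DGM} P. DeMichele, M. Glasgow, and A. Moreira. On the rank, kernel, and core of sparse random graphs. arXiv:2105.11718.
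\bibitem{DZ} I. Dumitriu and Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. Bernoulli 30 (2024).
\bibitem{E} A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9 (1988).
\bibitem{FKS} A. Ferber, M. Kwan, and L. Sauermann. Singularity of sparse random matrices: simple proofs. Combin. Probab. Comput. 31 (2022).
\bibitem{GMM} V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.
\bibitem{HK} J. Henheik and A. Knowles. Bernoulli flow for Erd\H{o}s--R\'enyi graphs. arXiv:2609.15566.
\bibitem{HRT} H. Huang, M. Rudelson, and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384.
\bibitem{LLY1} D. Li, A. E. Litvak, and T. Yu. An upper bound on the smallest singular value of dense random combinatorial matrices. arXiv:2604.12233.
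\bibitem{LLY2} D. Li, A. E. Litvak, and T. Yu. Least singular values of shifted sparse random combinatorial matrices. arXiv:2604.10446.
\bibitem{RV1} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. Adv. Math. 218 (2008).
\bibitem{RV2} M. Rudelson and R. Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. C. R. Math. Acad. Sci. Paris 346 (2008).
\bibitem{SSYY} Y. Shi, Z. Song, K. Yu, and T. Yu. An upper bound on the smallest singular value of dense signed random combinatorial matrices. arXiv:2610.33427.
\bibitem{SW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. Electron. Commun. Probab. 24 (2019).
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\eps$ moments. Ann. Probab. 41 (2013).
\bibitem{T} T. Tran. The smallest singular value of random combinatorial matrices. arXiv:2007.06318.
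\bibitem{Y} K. Yu. The smallest singular value of signed random combinatorial matrices. arXiv:2604.11761.
\end{thebibliography}

\end{document}
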